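# Relaxed Byzantine Vector Consensus Made Tight by Hull-Resilient Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Byzantine vector consensus asks $n$ processes, up to $f$ of them faulty, to agree on a point in the convex hull of the honest inputs. In $\mathbb R^d$ this is impossible when $n\le(d+1)f$. Xiang and Vaidya (2016) therefore let the decision leave the hull by $\rho$ times the diameter of the honest inputs. They conjectured that $\rho=1/(\lfloor n/f\rfloor-2)$ suffices in the Euclidean norm whenever $n>3f$.

We prove this conjecture and determine the optimal relaxation, by adapting the *resilient averaging* criterion from Byzantine machine learning. A simple weighted average achieves $\rho=f/n$ in every dimension and every norm, and no smaller value works for all norms. In the Euclidean norm, when $n\le(d+1)f$, the optimum is $(1+O(f/n))\,f/(\sqrt2\,n)$. It is exactly $f/\sqrt{2n(n-f)}$ if $f=1$, or if $n/f$ is an integer at least $40$. In asynchronous systems, the optimum is obtained by replacing $n$ with $n-f$.

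## 1 Introduction

Processes that fuse measurements or train a model without a trusted server need to agree on a vector. When some of them are *Byzantine*, i.e., may behave arbitrarily, the standard requirement is that the decision lie in the convex hull of the honest inputs. This requires $n>(d+1)f$ in synchronous systems and $n>(d+2)f$ in asynchronous ones (Mendes and Herlihy, 2013; Vaidya and Garg, 2013). Once $d\ge n-1$, not even one fault can be tolerated.

Xiang and Vaidya (2016) studied how to remove this dependence on $d$. They showed that a fixed additive tolerance around the hull does not help, whereas a tolerance of $\rho$ times the *honest diameter* does. For the Euclidean norm, they obtained

$$\rho=\frac{1}{\lfloor n/f\rfloor-2}\tag{1}$$

when $f=1$ and when $n=(d+1)f$. Their Conjecture 1 asserts the same bound for $f\ge2$ and $3f+1\le n<(d+1)f$. This is the range that matters in high dimension.

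### 1.1 Our Contributions

We start from an idea of Farhadkhani et al. (2022): an aggregation rule should be compared with *every* set of $n-f$ inputs, each at the scale of *its own diameter*. They use this criterion to analyze stochastic gradient descent. We apply it to convex hulls and obtain the following.

**(a) The conjecture, in every norm.** For all $n>3f$, synchronous consensus is solvable with $\rho=f/n$, using a polynomial-time aggregation rule. This is strictly smaller than (1) for all $n$ and $f$. It is the best value valid for all norms, and within a factor $4$ of the best for each individual norm whenever $n\le(d+1)f$.

**(b) The Euclidean optimum.** The geometric median attains the optimal leading constant $1/\sqrt2$. If $f=1$, or if $n/f$ is an integer at least $40$, we determine the optimum exactly. The worst input is then a regular simplex.

**(c) Asynchrony.** The asynchronous optimum is the same geometric quantity, with $n-f$ in place of $n$. For all $n>3f$ we achieve $\rho=f/(n-f)$, in a number of rounds that does not depend on $d$.

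**Technical significance.** A short refinement of the analysis of Farhadkhani et al. already yields (1). The work lies in the sharp constants, because different candidate honest sets have different diameters and one point must serve all of them. For general norms, we balance these scales with inverse-square weights. For the Euclidean norm, we reduce the question to the variance of a random selection of points from the candidate hulls.

### 1.2 Closely Related Work

**Relaxed consensus.** To our knowledge, the best previous bounds are those of Xiang and Vaidya (2016). Their extension to $\ell_p$, $p\ge2$, loses a factor $d^{1/2-1/p}$, which we remove. We follow their reductions from consensus to aggregation. The asynchronous one rests on the verified averaging of Tseng and Vaidya (2013) and the message validation of Bracha (1987).

**Resilient averaging.** Farhadkhani et al. (2022) show that minimum diameter averaging approximates the honest *mean* within $2f/(n-f)$ times the diameter. Used as a black box, this misses (1) by a factor approaching $2$. They also show that no rule has a coefficient below $f/(n-f)$ for the mean. Our optimal coefficients are smaller than that, so they cannot come from such a guarantee.

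**Ball validity.** Cambus et al. (2026) require the output to lie in the smallest ball enclosing the honest inputs, inflated by a factor $c$. Milentijević and Schmid (2026) achieve asynchronous approximate agreement with $c=2\sqrt{10}$ for $n>4f$. A point of that ball can be far from the hull, so ball validity does not give a $\rho$ that vanishes with $f/n$. In the other direction, our result gives $c<2$ for $n>3f$.

### 1.3 Paper Outline

Section 2 states the problem and Section 3 describes the rules and protocols. Section 4 contains the theorems, and Section 5 discusses what remains open. Complete proofs are in Appendices A, B and C.

## 2 Problem Statement

There are $n$ processes, indexed by $[n]=\{1,\dots,n\}$ and pairwise connected by reliable channels. At most $f\ge1$ of them are Byzantine, and $H$ denotes the set of honest ones. Process $i$ has an input $x_i\in\mathbb R^d$, where $\mathbb R^d$ carries a fixed norm $\|\cdot\|$. Protocols are deterministic and compute with real numbers. For nonempty $S\subseteq[n]$, write

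$$K_S=\operatorname{conv}\{x_i:i\in S\},\qquad D_S=\max_{i,j\in S}\|x_i-x_j\|,\qquad \bar x_S=\frac1{|S|}\sum_{i\in S}x_i .$$

**Definition 1 ($\rho$-Relaxed consensus).** Every honest process $i$ must eventually decide a vector $y_i$ such that

$$\operatorname{dist}(y_i,K_H)\le\rho\,D_H .$$

In a *synchronous* system, the honest decisions must be equal. In an *asynchronous* system, they must be within distance $\varepsilon$ of one another, and the problem is called solvable if there is a protocol for every $\varepsilon>0$.

As in Xiang and Vaidya (2016), we study consensus for $n>3f$. The geometric results only need $n>2f$.

## 3 Hull-Resilient Averaging

### 3.1 The Criterion

Let $\mathcal S$ be the family of subsets of $[n]$ of size $n-f$. In Farhadkhani et al. (2022), a rule $F$ is *$(f,\lambda)$-resilient averaging* if $\|F(x_1,\dots,x_n)-\bar x_S\|\le\lambda D_S$ for all inputs and all $S\in\mathcal S$. We replace the mean by the hull.

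**Definition 2 ($(f,\rho)$-Hull resilience).** A rule $F:(\mathbb R^d)^n\to\mathbb R^d$ is *$(f,\rho)$-hull-resilient* if, for all inputs and all $S\in\mathcal S$,

$$\operatorname{dist}\big(F(x_1,\dots,x_n),K_S\big)\le\rho\,D_S .$$

We denote by $\rho^*(n,f)$ the least $\rho\geq0$ for which such a rule exists in the given normed space.

The least value is attained, because for fixed inputs the sets of admissible outputs are compact and nested in $\rho$.

**Sanity check.** If $n>(d+1)f$, any $d+1$ members of $\mathcal S$ share an index. Helly's theorem then gives $\rho^*(n,f)=0$, which is ordinary convex validity.

### 3.2 Three Aggregation Rules

**Minimum diameter averaging (MDA)** outputs $\bar x_{S^*}$, where $S^*\in\mathcal S$ minimizes $D_S$ (Rousseeuw, 1985; El Mhamdi et al., 2018).

**Geometric median (GM)** outputs a minimizer of $p\mapsto\sum_j\|p-x_j\|$.

**Inverse-square averaging (ISA)** is defined as follows. Let $r_j$ be the $(f+1)$-th smallest of the $n$ numbers $\|x_j-x_k\|$, $k\in[n]$. Let $r$ be the $(n-f)$-th smallest of $r_1,\dots,r_n$. Then

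$$\mathrm{ISA}(x_1,\dots,x_n)=\frac{\sum_jw_jx_j}{\sum_jw_j},\qquad w_j=\begin{cases}1&\text{if }r_j\le r,\\(r/r_j)^2&\text{otherwise.}\end{cases}$$

ISA uses $O(n^2)$ distance evaluations and $O(n^2+nd)$ further operations. Nearest-neighbor scores also appear in Krum (Blanchard et al., 2017), and weights of this shape in the Stahel–Donoho estimator (Maronna and Yohai, 1995).

**Proposition 1.** *Let $n>2f$. The three rules are $(f,\rho)$-hull-resilient with the coefficients below. Moreover, ISA is $(f,\lambda)$-resilient averaging with $\lambda=\frac fn+\frac f{n-f}$.*

| Rule | Norm | $\rho$ |
|---|---|---|
| MDA | any | $\dfrac f{n-f}$ |
| ISA | any | $\dfrac fn$ |
| GM | Euclidean | $\dfrac{f}{\sqrt{2n(n-2f)}}\sqrt{1-\dfrac1{n-f}}$ |

### 3.3 Skeleton of the Protocols

In a synchronous system, every process sends its input by Byzantine broadcast (Lamport et al., 1982). It then applies a hull-resilient rule to the common list of $n$ vectors.

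The asynchronous protocol uses an $(f,\rho)$-hull-resilient rule $F$ on $n-f$ inputs. It also uses *reliable broadcast*, which is available for $n>3f$ (Bracha, 1987) and has the following properties:

- At most one message is delivered per sender and level.
- For an honest sender, this is the message it sent, and every honest process eventually delivers it.
- A message delivered by one honest process is eventually delivered by all of them.

Let $\eta=f/(n-f)$, so that $\eta<1/2$ when $n>3f$.

> **Algorithm 1: Asynchronous relaxed consensus, at process $i$.**
>
> **Broadcasts.** At level $0$, reliably broadcast $x_i$. For $t=1,2,\dots$, wait until $n-f$ values of level $t-1$ are validated, and reliably broadcast at level $t$ the set $A_i^t$ of their $n-f$ indices.
>
> **Validation.** On delivering a vector from $j$ at level $0$, validate it as $v_j^0$. For $t\ge1$, validate $v_j^t$ once a set $A_j^t\subseteq[n]$ of size $n-f$ has been delivered from $j$ at level $t$, and $v_k^{t-1}$ is validated for all $k\in A_j^t\cup\{j\}$. Compute $v_j^t$ from $(v_k^{t-1})_{k\in A_j^t}$, ordered by index, using $F$ if $t=1$, ISA with parameter $f$ if $t=2$, and the mean if $t\ge3$.
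>
> **Decision.** Let $\Delta_j$ be the diameter of $\{v_k^1:k\in A_j^2\}$. Call $v_j^t$ *final* if $t\ge2$ and $2\Delta_j\eta^{t-2}\le\varepsilon$. Decide the first final value validated, whichever process it belongs to. After that, start no new broadcast, but keep serving the reliable broadcast protocol.

## 4 Optimal Relaxation Theorems

### 4.1 Formal Statements

**Theorem 1 (All norms).** *Let $2f<n\le(d+1)f$. For every norm on $\mathbb R^d$,*

$$\frac f{4n}<\rho^*(n,f)\le\frac fn .$$

*For all $n>2f$, there is a norm on $\mathbb R^{n-1}$ for which $\rho^*(n,f)=f/n$.*

**Theorem 2 (Euclidean norm).** *Let $2f<n\le(d+1)f$ and $m=\lceil n/f\rceil$. In the Euclidean norm,*

$$\frac1{\sqrt{2m(m-1)}}\le\rho^*(n,f)\le\frac f{\sqrt{2n(n-2f)}} .\tag{2}$$

*If $f=1$ or $n\ge40f$, then*

$$\rho^*(n,f)\le\frac f{\sqrt{2n(n-f)}},\tag{3}$$

*with equality when $f$ divides $n$.*

*Idea of the proof of (3).* By a minimax argument, it suffices to take a random $S\in\mathcal S$ and select points $y_S\in K_S$ whose variance is at most $\rho^2\,\mathbb E[D_S^2]$. The natural choice $y_S=\bar x_S$ cannot work, because of the lower bound $f/(n-f)$ for resilient averaging.

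Instead, we discard the inputs that $S$ omits with probability above $1/4$. Any two remaining inputs then belong to $S$ at least half of the time, which controls their distance. Discarding leaves fewer points to average. We compensate by omitting a fixed substitute whenever $S$ omits a discarded input. The omitted sets then overlap more, and this lowers the variance enough to cover the loss.

**Theorem 3 (Consensus).** *Let $n>3f$, and fix any norm.*

*(a) Synchronous $\rho$-relaxed consensus is solvable if and only if $\rho\ge\rho^*(n,f)$.*

*(b) Asynchronous $\rho$-relaxed consensus is solvable if and only if $\rho\ge\rho^*(n-f,f)$. In that case Algorithm 1 solves it, and no honest process broadcasts beyond level*

$$T=2+\left\lceil\frac{\log\max\{1,\;2(1+2\rho)D_H/\varepsilon\}}{\log\big((n-f)/f\big)}\right\rceil .$$

Since $f/n<f/(n-2f)\le1/(\lfloor n/f\rfloor-2)$, Proposition 1 and Theorems 1 and 3 give the following.

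**Corollary 1.** *Let $n>3f$. In every dimension and every norm, ISA solves synchronous relaxed consensus with $\rho=f/n$ and asynchronous relaxed consensus with $\rho=f/(n-f)$. Neither value can be lowered for all norms. In particular, the conjecture of Xiang and Vaidya holds.*

### 4.2 Analysis & Discussion

**Impact of the dimension.** Take the Euclidean norm and $n=kf$, with an integer $k\ge41$. The optimal synchronous relaxation is $0$ for $d\le k-2$, and $1/\sqrt{2k(k-1)}$ for every $d\ge k-1$. The optimal asynchronous relaxation is $0$ for $d\le k-3$, and $1/\sqrt{2(k-1)(k-2)}$ for every $d\ge k-2$. Thus the whole cost appears in the first dimension where convex validity fails.

**Comparison with ball validity.** The smallest ball enclosing the honest inputs contains $K_H$ and has radius at least $D_H/2$. Algorithm 1 with $F=\mathrm{ISA}$ therefore has inflation factor at most $1+2\eta$.

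| Asynchronous protocol | Resilience | Inflation $c$ | Contraction per step |
|---|---|---|---|
| Milentijević and Schmid (2026) | $n>4f$ | $2\sqrt{10}$ | $\sqrt{15}/4$ (radius) |
| Algorithm 1 with ISA | $n>3f$ | $1+2\eta<2$ | $\eta<1/2$ (diameter, from level 3) |

Algorithm 1 must store earlier messages for validation, whereas their protocol carries only a current value from round to round.

**Distance to the honest mean.** With $F=\mathrm{ISA}$, every decision of Algorithm 1 is also within $(7f/n)D_H$ of $\bar x_H$ (Appendix B.5). Hence the protocol achieves averaging agreement in the sense of El-Mhamdi et al. (2021), with both $n>3f$ and an averaging constant $O(f/n)$. That work obtains these two properties with separate algorithms.

## 5 Additional Related Work & Discussion

**Dimension-free convexity.** Adiprasito et al. (2020) prove Tverberg and centerpoint theorems whose error does not depend on $d$. Their error scales with the size of the entire point set, which Byzantine processes can make arbitrarily large. Definition 2 charges each hull only its own diameter.

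**Geometric median.** Minsker (2015) shows that GM is close to any ball containing a clear majority of the inputs. Proposition 1 bounds its distance to the hull instead. Relative to the enclosing radius, our bound is exactly optimal for every integer $n/f\ge3$ with $n\le(d+1)f$ (Appendix C.4).

**What remains open.** We do not determine the exact Euclidean value of $\rho^*(n,f)$ when $f$ does not divide $n$, or when $f\ge2$ and $n<40f$. For every integer $n/f\ge3$, the bounds of Theorems 1 and 2 are within a factor $\sqrt{3/2}$ of each other. For $f\ge2$, our rule attaining (3) solves a convex feasibility problem with $\binom nf$ constraints, and we do not know an efficient version.

## A Skeleton of the Proof for Theorem 2

The bounds (2), and (3) for $f=1$, come from Appendix C. The case $n\ge40f$ rests on the three lemmas below, in which the norm is Euclidean. We fix the inputs and write $d_{jk}=\|x_j-x_k\|$ and $\operatorname{Var}(y)=\mathbb E\|y-\mathbb Ey\|^2$.

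### A.1 Reduction to a Variance Bound

The first step follows the classical minimax proof of Kirszbraun's extension theorem.

**Lemma 1.** *Suppose that for every distribution of $S$ on $\mathcal S$ there are points $y_S\in K_S$ with $\operatorname{Var}(y_S)\le\rho^2\,\mathbb E[D_S^2]$. Then some $p$ satisfies $\operatorname{dist}(p,K_S)\le\rho D_S$ for all $S\in\mathcal S$.*

### A.2 Variance of a Random Sum

**Lemma 2.** *Let $C$ be a random subset of $Y\subseteq[n]$ with exactly $f$ elements, and let $\pi_j=\Pr(j\in C)$. There are numbers $c_{jk}=c_{kj}\ge0$ such that*

$$\operatorname{Var}\Big(\sum_{j\in C}x_j\Big)\le\frac12\sum_{j,k\in Y}c_{jk}d_{jk}^2\qquad\text{and}\qquad\sum_{k\in Y}c_{jk}\le f\pi_j(1-\pi_j)\quad\text{for all }j\in Y.$$

### A.3 Selection of Low Variance

**Lemma 3.** *Let $n\ge40f$. For every distribution of $S$ on $\mathcal S$, there are points $y_S\in K_S$ such that*

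$$\operatorname{Var}(y_S)\le\frac{f^2}{2n(n-f)}\,\mathbb E[D_S^2].$$

## B Proof of Formal Statements

### B.1 Proof of Lemma 1

For $p\in K_{[n]}$ and a distribution $\nu$ on $\mathcal S$, let

$$\Phi(p,\nu)=\mathbb E_{S\sim\nu}\big[\operatorname{dist}(p,K_S)^2-\rho^2D_S^2\big].$$

Both variables range over compact convex sets. The function is continuous, convex in $p$ and linear in $\nu$. By the minimax theorem (Sion, 1958), $\min_p\max_\nu\Phi=\max_\nu\min_p\Phi$.

Given $\nu$, the point $p=\mathbb E\,y_S$ lies in $K_{[n]}$ and satisfies $\Phi(p,\nu)\le\operatorname{Var}(y_S)-\rho^2\mathbb E[D_S^2]\le0$. Hence a single $p$ satisfies $\Phi(p,\nu)\le0$ for all $\nu$. Taking $\nu$ to be a point mass proves the lemma. ∎

### B.2 Proof of Lemma 2

Let $\pi_{jk}=\Pr(j\in C,\,k\in C)$, so that $\pi_{jj}=\pi_j$. Since $|C|=f$, we have $\sum_k\pi_k=f$ and $\sum_k\pi_{jk}=f\pi_j$. The symmetric matrix $(\pi_{jk}-\pi_j\pi_k)$ thus has zero row sums. Using $2\langle x_j,x_k\rangle=\|x_j\|^2+\|x_k\|^2-d_{jk}^2$, we obtain

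$$\operatorname{Var}\Big(\sum_{j\in C}x_j\Big)=\sum_{j,k}(\pi_{jk}-\pi_j\pi_k)\langle x_j,x_k\rangle=\frac12\sum_{j,k}(\pi_j\pi_k-\pi_{jk})\,d_{jk}^2 .$$

Setting $c_{jk}=\max\{0,\pi_j\pi_k-\pi_{jk}\}$ gives the first inequality.

The number $\pi_j(\pi_k-\pi_{jk})$ is nonnegative and at least $\pi_j\pi_k-\pi_{jk}$, so it is at least $c_{jk}$. Summing over $k$ gives the second inequality. ∎

### B.3 Proof of Lemma 3

Let $\alpha=f/n\le1/40$. Let $S^*\in\mathcal S$ have minimum diameter $D_*$, and put $\Gamma=\mathbb E[D_S^2]-D_*^2\ge0$.

**Discarding inputs.** Let $q_j=\Pr(j\notin S)$, so that $\sum_jq_j=f$. Define

$$L=\{j:q_j>1/4\},\qquad\ell=|L|,\qquad Y=[n]\setminus L,\qquad Z=Y\cap S^* .$$

Then $\ell\le4f$ and $|Z|\ge n-5f\ge35f$. Fix an injection $z:L\to Z$.

**The selection.** For $S\in\mathcal S$, the set $(Y\setminus S)\cup z(L\setminus S)$ has at most $f$ elements. Add elements of $Z$ to it to obtain a set $C_S\subseteq Y$ of size exactly $f$. Since $Y\setminus C_S\subseteq S$, the point

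$$y_S=\bar x_{Y\setminus C_S}=\frac1{n-f-\ell}\Big(\sum_{j\in Y}x_j-\sum_{j\in C_S}x_j\Big)$$

belongs to $K_S$. Let $\pi_j=\Pr(j\in C_S)$ for $j\in Y$. By construction,

$$\pi_j=q_j\le\tfrac14\quad(j\in Y\setminus S^*),\qquad\qquad\pi_{z(i)}\ge q_i>\tfrac14\quad(i\in L).\tag{4}$$

**Bounding distances.** Let $j,k\in Y$. With probability at least $1/2$, both belong to $S$, and then $D_S\ge d_{jk}$. Since $D_S\ge D_*$ always, we get $\Gamma\ge\frac12(d_{jk}^2-D_*^2)$. If both belong to $S^*$, then $d_{jk}\le D_*$. Hence

$$d_{jk}^2\le D_*^2+2\Gamma\big(\mathbf 1[j\notin S^*]+\mathbf 1[k\notin S^*]\big).$$

**Invoking Lemma 2.** The set $Y\setminus S^*$ has at most $f$ elements. By (4), each of them satisfies $\pi_j(1-\pi_j)\le3/16$. Using the symmetry of $c_{jk}$,

$$\begin{aligned}(n-f-\ell)^2\operatorname{Var}(y_S)&\le\frac{D_*^2}2\sum_{j,k\in Y}c_{jk}+2\Gamma\sum_{j\in Y\setminus S^*}\sum_{k\in Y}c_{jk}\\&\le\frac{f^2}2\Big[\Big(1-\frac1f\sum_{j\in Y}\pi_j^2\Big)D_*^2+\frac34\,\Gamma\Big].\end{aligned}\tag{5}$$

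We now show that both coefficients inside the bracket are at most

$$\theta=\frac{(n-f-\ell)^2}{n(n-f)} .$$

**Coefficient of $\Gamma$.** We have $\theta\ge(1-5\alpha)^2\ge49/64>3/4$.

**Coefficient of $D_*^2$.** Since $\sum_{j\in Y}\pi_j=f=\alpha n$ and $|Y|=n-\ell$,

$$\sum_{j\in Y}\pi_j^2=\alpha f+\ell\alpha^2+\sum_{j\in Y}(\pi_j-\alpha)^2 .$$

By (4), each of the $\ell$ indices in $z(L)$ contributes at least $(\frac14-\alpha)^2$ to the last sum. As $\alpha\le1/40$, we have $(\frac14-\alpha)^2\ge\frac1{16}-\frac\alpha2\ge2\alpha$. Thus $\sum_j\pi_j^2\ge\alpha(f+2\ell)$, and

$$1-\frac1f\sum_{j\in Y}\pi_j^2\le\frac{n-f-2\ell}n\le\theta .$$

The last step uses $(n-f)(n-f-2\ell)\le(n-f-\ell)^2$.

**Final step.** The right side of (5) is therefore at most $\frac{f^2}2\theta\,(D_*^2+\Gamma)=\frac{f^2}2\theta\,\mathbb E[D_S^2]$. Dividing by $(n-f-\ell)^2$ proves the lemma. ∎

### B.4 Proof of Theorems 1 and 2

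All lower bounds are given by Proposition 2 in Appendix C.1. The upper bounds in Theorem 1 and in (2) follow from Proposition 1, for ISA and GM respectively.

For $f=1$, the coefficient of GM equals

$$\frac1{\sqrt{2n(n-2)}}\sqrt{\frac{n-2}{n-1}}=\frac1{\sqrt{2n(n-1)}},$$

which is (3). For $n\ge40f$, (3) follows from Lemmas 1 and 3. When $n=mf$, the right side of (3) equals the left side of (2). ∎

### B.5 Proof of Theorem 3

**Synchronous sufficiency.** After the broadcasts, all honest processes hold the same list, in which the honest entries are correct. They apply the same $(f,\rho)$-hull-resilient rule. For any $S\subseteq H$ of size $n-f$ we have $K_S\subseteq K_H$ and $D_S\le D_H$, so the decision is valid.

**Synchronous necessity.** Given a protocol, let $F(x_1,\dots,x_n)$ be its decision when all processes follow it. For any $S\in\mathcal S$, this is also an admissible execution with $H=S$. Hence $F$ is $(f,\rho)$-hull-resilient.

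**Asynchronous necessity.** Fix $x_1,\dots,x_{n-f}$ and $\varepsilon>0$. Run the protocol with the last $f$ processes silent and all others honest. After finitely many steps, the first $n-f$ processes have decided vectors $y_1,\dots,y_{n-f}$ within $\varepsilon$ of one another.

Take any $S\subseteq[n-f]$ of size $n-2f$, and any $i\in S$. The same finite prefix occurs in an execution where $[n-f]\setminus S$ is Byzantine, and the last $f$ processes are honest but slow, with input $x_i$. In that execution $K_H=K_S$ and $D_H=D_S$. Validity for process $i$ gives

$$\operatorname{dist}(y_1,K_S)\le\rho D_S+\varepsilon .$$

The vector $y_1$ does not depend on $S$ and stays bounded as $\varepsilon\to0$. Any limit point is within $\rho D_S$ of every such $K_S$. Hence $\rho\ge\rho^*(n-f,f)$.

**Asynchronous sufficiency.** By reliable broadcast and induction on the level, a value validated by one honest process is eventually validated by all, with the same result. Let $V_t$ be the set of level-$t$ values ever validated, including those of Byzantine processes.

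*Validity.* The set $K=\{y:\operatorname{dist}(y,K_H)\le\rho D_H\}$ is convex. Each $A_j^1$ contains at least $n-2f$ honest indices, so hull resilience of $F$ gives $V_1\subseteq K$. ISA and the mean output convex combinations of their inputs. Therefore

$$V_t\subseteq\operatorname{conv}V_{t-1}\subseteq\operatorname{conv}V_1\subseteq K\qquad(t\ge2).\tag{6}$$

*Agreement.* Let $v_j^2$ and $v_k^2$ be validated. Then $|A_j^2\cap A_k^2|\ge n-2f$. On $n-f$ inputs, ISA has coefficient $\eta$. So $v_k^2$ is within $\eta\Delta_j$ of $\operatorname{conv}\{v_l^1:l\in A_j^2\}$, a set of diameter $\Delta_j$. As $k$ is arbitrary,

$$\operatorname{diam}V_2\le(1+2\eta)\Delta_j\le2\Delta_j .$$

For $t\ge3$, the sets $A_j^t\setminus A_k^t$ and $A_k^t\setminus A_j^t$ have the same size, at most $f$. Matching their elements gives $\operatorname{diam}V_t\le\eta\operatorname{diam}V_{t-1}$.

Thus, if some value of level $t$ is final, then $\operatorname{diam}V_t\le\varepsilon$. Let $t$ be the smallest level of a decided value. By (6), all decisions lie in $\operatorname{conv}V_t$, whose diameter is at most $\varepsilon$.

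*Termination.* Since $\Delta_j\le\operatorname{diam}K\le(1+2\rho)D_H$, every value of level $T$ is final. Hence no honest process broadcasts beyond level $T$.

Suppose that no honest process ever decides. By induction on $t$, all honest processes then broadcast at level $t$ and validate one another's level-$t$ values. At $t=T$ this is a contradiction. So some honest process validates a final value. Every other honest process eventually validates it too, and decides then if it has not already. ∎

**Distance to the mean.** Let $F=\mathrm{ISA}$. For a validated $v_j^1$, choose $S\subseteq A_j^1\cap H$ of size $n-2f$. Proposition 1, applied to $n-f$ inputs, gives

$$\|v_j^1-\bar x_S\|\le\Big(\frac f{n-f}+\frac f{n-2f}\Big)D_H .$$

Also, $\|\bar x_S-\bar x_H\|\le(1-|S|/|H|)D_H\le(2f/n)D_H$. For $n>3f$, these two bounds sum to at most $(7f/n)D_H$. By (6), the same bound holds for every decision.

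## C Hull Coefficients for Several Aggregation Rules (Proof of Proposition 1)

### C.1 Lower Bounds

**Proposition 2.** *Let $n>2f$ and $m=\lceil n/f\rceil$.*

*(a) There is a norm on $\mathbb R^{n-1}$ for which $\rho^*(n,f)\ge f/n$.*

*(b) If $n\le(d+1)f$, then $\rho^*(n,f)>f/(4n)$ in every norm on $\mathbb R^d$, and $\rho^*(n,f)\ge1/\sqrt{2m(m-1)}$ in the Euclidean norm.*

*Proof.* (a) Equip $\{v\in\mathbb R^n:\sum_jv_j=0\}$ with the norm $\frac12\sum_j|v_j|$. Let $x_j=e_j-\frac1n\mathbf 1$. Then $D_S=1$ for all $S\in\mathcal S$.

The functional $\varphi_S(v)=\sum_{j\notin S}v_j$ has norm at most $1$ and equals $-f/n$ on $K_S$. For any output $p$, the average of $\varphi_S(p)$ over $S\in\mathcal S$ is $0$. So some $S$ has $\varphi_S(p)\ge0$, and hence $\operatorname{dist}(p,K_S)\ge f/n$.

(b) Note that $m-1\le d$. Consider points $u_1,\dots,u_m$ of diameter at most $D$, and affine functions $\varphi_1,\dots,\varphi_m$ with Lipschitz constants $L_i$. Suppose that $\sum_i\varphi_i\equiv1$ and $\varphi_i(u_k)=0$ for $k\ne i$.

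Place the $n$ inputs on these points, at most $f$ on each. For each $i$, some $S_i\in\mathcal S$ avoids $u_i$, so $\varphi_i$ vanishes on $K_{S_i}$. The output $p$ of an $(f,\rho)$-hull-resilient rule therefore satisfies

$$1=\sum_i\varphi_i(p)\le\rho D\sum_iL_i .\tag{7}$$

For a general norm, Auerbach's lemma provides a basis of unit vectors whose coordinate functionals have norm $1$. Take $m-1$ of these vectors and their functionals, together with $u_m=0$ and $\varphi_m=1-\sum_{i<m}\varphi_i$. We may take $D=2$, and $\sum_iL_i\le2(m-1)$. So (7) gives $\rho\ge\frac1{4(m-1)}>\frac f{4n}$.

For the Euclidean norm, take a regular simplex with unit edges. Let $\varphi_i$ be its barycentric coordinates, composed with the orthogonal projection onto its affine hull. Its height is $\sqrt{m/(2(m-1))}$, so $L_i=\sqrt{2(m-1)/m}$. Now (7) gives $\rho\ge1/\sqrt{2m(m-1)}$. ∎

In the rest of this appendix, we fix $S\in\mathcal S$ and let $B=[n]\setminus S$.

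### C.2 Minimum Diameter Averaging (MDA)

We adapt the exchange argument of Farhadkhani et al. (2022). Since $n>2f$, there is an index $i\in S\cap S^*$. In the average $\bar x_{S^*}$, replace each of the at most $f$ inputs indexed by $S^*\setminus S$ with $x_i$. The result lies in $K_S$.

Each replacement stays inside $S^*$, so it moves an input by at most $D_{S^*}\le D_S$. Hence $\operatorname{dist}(\bar x_{S^*},K_S)\le\frac f{n-f}D_S$. ∎

### C.3 Inverse-Square Averaging (ISA)

Let $p$ be the output, $W=\sum_jw_j$, and $\alpha=f/n<1/2$. We use two observations.

1. For $j\in S$ we have $r_j\le D_S$, because $|S|\ge f+1$. Consequently $r\le D_S$.
2. For every $j$, at least $f+1$ inputs are within $r_j$ of $x_j$. One of them has an index $k(j)\in S$.

Define

$$y=\frac1W\Big(\sum_{j\in S}w_jx_j+\sum_{j\in B}w_jx_{k(j)}\Big)\in K_S .$$

Then $\|p-y\|\le\frac1W\sum_{j\in B}w_jr_j$. If $r=0$, every product $w_jr_j$ vanishes and $p=y$.

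Suppose that $r>0$, and put $s_j=\sqrt{w_j}\in(0,1]$. Then $w_jr_j\le rs_j$ for all $j$. By the first observation, $s_j\ge r/D_S$ for $j\in S$.

At least $n-f$ weights equal $1$. Choose a set $O$ of $f$ indices such that $w_j=1$ for all $j\notin O$. Choose a bijection $\sigma:B\to O$ that fixes $B\cap O$ pointwise. We claim that

$$r\,s_j\le D_S\,s_{\sigma(j)}\qquad(j\in B).$$

If $\sigma(j)=j$, this follows from $r\le D_S$. Otherwise $\sigma(j)\in O\setminus B\subseteq S$, so $D_S\,s_{\sigma(j)}\ge r\ge rs_j$.

For $s\in[0,1]$ we have $s\le1-\alpha+\alpha s^2$, since the difference equals $(1-s)(1-\alpha-\alpha s)\ge0$. Using $f(1-\alpha)=\alpha(n-f)$, we obtain

$$\sum_{j\in B}w_jr_j\le D_S\sum_{j\in O}s_j\le\alpha D_S\Big(n-f+\sum_{j\in O}s_j^2\Big)=\alpha D_SW .$$

Hence $\|p-y\|\le\frac fnD_S$, which proves hull resilience.

For resilient averaging, note that $W\ge n-f$ and $w_j\le1$. Thus $y$ and $\bar x_S$ are both convex combinations of $(x_j)_{j\in S}$ that give each $x_j$ weight at least $w_j/W$. The remaining weight is $\sum_{j\in B}w_j/W\le f/(n-f)$. So $\|y-\bar x_S\|\le\frac f{n-f}D_S$, and the triangle inequality gives the stated $\lambda$. ∎

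### C.4 Geometric Median (GM)

Translate so that the output is $0$. If $x_j=0$ for some $j\in S$, there is nothing to prove.

Otherwise, the first-order optimality condition says that $\sum_{j\in S}x_j/\|x_j\|$ is cancelled by $f$ subgradients, each of norm at most $1$. So this sum has norm at most $f$.

Let $h$ be the harmonic mean of $(\|x_j\|)_{j\in S}$. We use the weights of Weiszfeld's iteration, restricted to $S$:

$$a_j=\frac h{(n-f)\|x_j\|},\qquad y=\sum_{j\in S}a_jx_j .$$

These weights sum to $1$, so $y\in K_S$. The bound on the sum of unit vectors gives $\|y\|\le\frac f{n-f}h$.

Let $V=\sum_{j\in S}a_j\|x_j-y\|^2$. The arithmetic mean is at least the harmonic mean, so

$$V=\frac h{n-f}\sum_{j\in S}\|x_j\|-\|y\|^2\ge h^2-\|y\|^2\ge\frac{n(n-2f)}{f^2}\,\|y\|^2 .\tag{8}$$

On the other hand,

$$V=\frac12\sum_{j,k\in S}a_ja_k\|x_j-x_k\|^2\le\frac{D_S^2}2\Big(1-\sum_{j\in S}a_j^2\Big)\le\frac{D_S^2}2\Big(1-\frac1{n-f}\Big).$$

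Since $\operatorname{dist}(0,K_S)\le\|y\|$, the two displays give the stated coefficient. ∎

**Remark.** Let $R_S$ be the radius of the smallest ball enclosing $K_S$. The weighted mean $y$ minimizes the weighted sum of squared distances, so $V\le R_S^2$. Then (8) gives

$$\operatorname{dist}(\mathrm{GM},K_S)\le\frac f{\sqrt{n(n-2f)}}\,R_S .$$

No rule improves this constant when $n=mf$ with $3\le m\le d+1$. Indeed, in the regular simplex of Appendix C.1, every point is at distance at least $1/\sqrt{2m(m-1)}$ from some facet. Each facet has radius $\sqrt{(m-2)/(2(m-1))}$, and the ratio of these two numbers is $1/\sqrt{m(m-2)}=f/\sqrt{n(n-2f)}$.
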